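\documentclass[aps,prl,twocolumn,final,nofootinbib,floatfix]{revtex4}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{braket}

\DeclareMathOperator{\tr}{tr}
\newtheorem*{proposition*}{Proposition}

\begin{document}

\title{A counting proof of the bias in physical quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every tomographic estimator that returns only density operators is known to be biased. Here this theorem is proved by counting: some pure state is never returned, and for that state every estimate has fidelity below one. The proof uses no property of the measurement statistics, so it also covers adaptive and sequential protocols and process tomography.
\end{abstract}

\maketitle

\textit{Introduction.}---Quantum state tomography (QST) turns a record of detector counts into an estimate of a quantum state. One would like this estimate to be a density operator, as it is for maximum likelihood (ML) reconstruction~\cite{hradil}, and to be correct on average, as it is for linear inversion (LIN). Schwemmer \textit{et al.}~\cite{schwemmer} proved that no scheme has both properties. Shang, Ng, and Englert~\cite{shang} disputed the practical importance of the bias, and explained it by noting that valid estimates cannot surround an extremal state. Similar conflicts between constraints and unbiasedness have long been known in statistics~\cite{hoeffding}.

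The proof in Ref.~\cite{schwemmer}, the simplest we know of, compares two states. An estimator that is unbiased at a pure state must return that state with certainty. It then fails at a second pure state that can produce the same data. The general result of Somekh-Baruch, Leshem, and Saligrama~\cite{somekh} follows the same plan. For $N$ copies of a $d$-dimensional system, the theorem also follows from the harder result that the fidelity, averaged over pure states, is at most $(N+1)/(N+d)$~\cite{optimal}. All these routes need information on how the distribution of the data depends on the state.

In this Letter we show that no such information is needed. It is enough to consider a single state, chosen from those that the estimator never returns.

\textit{Tomographic data and estimators.}---We work in the setting of Ref.~\cite{schwemmer}. A system of dimension $d\geq2$ is repeatedly prepared in an unknown state $\varrho_0$. Each of finitely many settings $s$ is measured $N_s$ times, and the data set $f$ lists the relative frequencies of the results. For fixed $N_s$ there are finitely many data sets. We only use that there are at most countably many, which remains true if the numbers of counts are random and unbounded. (For continuous outcomes and randomized estimators see SM\,1 in the Supplemental Material.)

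An estimator assigns a Hermitian operator $\hat\varrho(f)$ to each data set. Let $P_{\varrho_0}(f)$ be the probability of $f$. The estimator is unbiased if
\begin{equation}
\mathbb{E}_{\varrho_0}(\hat\varrho)\equiv\sum_f P_{\varrho_0}(f)\,\hat\varrho(f)=\varrho_0
\label{eq:unbiased}
\end{equation}
for every state $\varrho_0$, and biased otherwise.

The one fact we need about density operators is that a state $\sigma$ other than $\ket\psi\!\bra\psi$ has fidelity $\braket{\psi|\sigma|\psi}<1$. Indeed, expanding the square and using $\tr(\sigma^2)\leq1$ gives
\begin{equation}
0<\tr\big[(\sigma-\ket\psi\!\bra\psi)^2\big]\leq 2-2\braket{\psi|\sigma|\psi}.
\label{eq:fidelity}
\end{equation}

\textit{A single-qubit example.}---Suppose that each of $\sigma_x,\sigma_y,\sigma_z$ is measured once. There are eight data sets $\vec a\in\{\pm1\}^3$, and the mean of any estimator lies in the convex hull of its eight values. LIN returns the Bloch vector $\vec a$. Its values span a cube that contains the Bloch ball, but whose corners are unphysical. ML returns $\vec a/\sqrt3$. Now the corners are physical, but the cube misses all other pure states. More data only replace the cube by a polytope with more corners, and this observation is the whole proof.

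\textit{Bias of physical estimators.}---We now state and prove the theorem of Ref.~\cite{schwemmer}.

\begin{proposition*}
If $\hat\varrho(f)$ is a density operator for every data set $f$, then the estimator $\hat\varrho$ is biased.
\end{proposition*}

\begin{proof}
There are uncountably many pure states and at most countably many estimates $\hat\varrho(f)$, so some pure state $\varrho_0=\ket\psi\!\bra\psi$ differs from all estimates. By Eq.~\eqref{eq:fidelity}, $\braket{\psi|\hat\varrho(f)|\psi}<1$ for every $f$. Averaging gives $\braket{\psi|\mathbb{E}_{\varrho_0}(\hat\varrho)|\psi}<1$, hence $\mathbb{E}_{\varrho_0}(\hat\varrho)\neq\varrho_0$.
\end{proof}

For comparison, the argument of Ref.~\cite{schwemmer} has three steps: {\it i})~two non-orthogonal pure states have a possible data set in common; {\it ii})~extremality of the first state fixes the estimate on all its data; {\it iii})~on the common data this estimate conflicts with extremality of the second state. Step~{\it i}) is a statement about quantum measurements on many copies and is used there without proof. In Ref.~\cite{somekh} its place is taken by the hypothesis that two distributions are mutually absolutely continuous.

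From these works we keep the idea of testing the estimator at an extreme point, which enters once, through Eq.~\eqref{eq:fidelity}. The second state and steps {\it i}) and {\it iii}) are replaced by the count. The count is itself a familiar fact, namely that the state space is not the convex hull of countably many states. We know of no earlier use of it to prove the Proposition.

Step~{\it i}) is not used implicitly either, since the proof covers protocols for which that step is false. For instance, measure $\sigma_z$ and $\sigma_x$ alternately on fresh qubits until the result $-1$ first appears. This procedure stops almost surely, because no state has $\langle\sigma_z\rangle=\langle\sigma_x\rangle=1$. For $\ket0$ it always stops at a $\sigma_x$ measurement, and for $\ket+=(\ket0+\ket1)/\sqrt2$ always at a $\sigma_z$ measurement. These non-orthogonal states therefore share no data set. (For a bounded number of copies this cannot happen, see SM\,2.) The data sets are still countable, and the proof above applies unchanged.

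\textit{Consequences of the proof.}---First, the proof gives the sign of the error and shows that it is typical. The fidelity is underestimated at \emph{every} pure state that is not among the estimates, hence at all but countably many.

Second, the bias extends to states of full rank. Take such a pure state $\ket\psi$, fix the $N_s$ with $N=\sum_sN_s\geq1$, and let $\varrho_p=p\ket\psi\!\bra\psi+(1-p)\openone/d$. By the Born rule each $P_{\varrho_p}(f)$ is a polynomial in $p$ of degree at most $N$, and so is the fidelity bias
\begin{equation}
b(p)=\bra\psi\big[\mathbb{E}_{\varrho_p}(\hat\varrho)-\varrho_p\big]\ket\psi .
\end{equation}
Since $b(1)<0$, the bias is negative for all sufficiently weak white noise and vanishes for at most $N$ values of~$p$.

Third, Eq.~\eqref{eq:fidelity} holds for every Hermitian $\sigma\neq\ket\psi\!\bra\psi$ with $\tr(\sigma^2)\leq1$. Allowing negative eigenvalues is therefore not enough to remove the bias. An unbiased estimator must, for some data, report a purity greater than one.

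Finally, the proof works for any family of states that contains uncountably many pure ones, whatever distributions $P_{\varrho_0}$ are attached to them. The normalized Choi states of the channels on a $d$-dimensional system form such a family, because unitary channels have pure Choi states. As the Choi state is a linear and injective function of the channel, every estimator that turns discrete data into a valid channel is biased, however the channel is probed.

\textit{Conclusion.}---A physical estimator can be unbiased at a pure state only if that state is one of its outputs, and there are more pure states than outputs. The existence of the bias thus follows from the shape of the state space and the discreteness of the data. The measurement statistics are needed only to determine its size.

\appendix
\section{Supplemental Material}

The Proposition does not depend on the following two sections. The first goes beyond the discrete setting of Ref.~\cite{schwemmer}, and the second covers the additional statements made there about pairs of states.

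\section{SM\,1: Continuous outcomes}

If there are uncountably many possible estimates, one counts only those that occur with positive probability. Let the Hilbert space be separable, of dimension at least two, and consider any protocol that almost surely uses finitely many copies and returns a density operator. It may be collective, adaptive, or randomized. For the true state $\varrho$, the probability that the estimate lies in a Borel set $A$ has the form
\begin{equation}
Q_\varrho(A)=\sum_N\tr\big[\varrho^{\otimes N}E_N(A)\big].
\label{eq:general}
\end{equation}
Here $E_N(A)\geq0$ is the measurement operator for stopping after $N$ copies with an estimate in $A$.

Fix a state $\tau$ with trivial kernel. The probability measure $Q_\tau$ gives positive weight to at most countably many points, so there is a pure state $\varrho_0=\ket\psi\!\bra\psi$ with $Q_\tau(\{\varrho_0\})=0$. Each $\tau^{\otimes N}$ has trivial kernel, so Eq.~\eqref{eq:general} forces $E_N(\{\varrho_0\})=0$ for all $N$, and therefore $Q_{\varrho_0}(\{\varrho_0\})=0$. By Eq.~\eqref{eq:fidelity}, $\braket{\psi|\hat\varrho|\psi}<1$ almost surely when the true state is $\varrho_0$. Averaging gives $\mathbb{E}_{\varrho_0}(\hat\varrho)\neq\varrho_0$ as before.

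\section{SM\,2: Prescribed pairs of states}

The argument of Ref.~\cite{schwemmer} finds a bias at one of any two distinct non-orthogonal pure states, and a note there mentions a version for mixed states. This refinement does depend on the protocol. In the sequential example of the main text, one can report $\ket0$ after stopping at $\sigma_x$ and $\ket+$ after stopping at $\sigma_z$, which is unbiased at both states. For completeness we prove the refinement for a bounded number of copies, following the idea of Ref.~\cite{schwemmer} and supplying its step~{\it i}).

Let the dimension be finite and let the protocol use at most $N$ copies, $N\geq 1$. Then $Q_\varrho(A)=\tr[\varrho^{\otimes N}E(A)]$ with $0\leq E(A)\leq\openone$. Suppose that an estimator returning only density operators is unbiased at two states $\varrho_1,\varrho_2$ whose ranges meet only in the zero vector. We claim that $\tr(\varrho_1\varrho_2)=0$.

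Let $\Pi_i$ project onto the range of $\varrho_i$, and let $A_i$ be the set of states supported in that range, i.e., those with $\tr(\Pi_i\sigma)=1$. The sets $A_1$ and $A_2$ are disjoint. For the true state $\varrho_i$, the quantity $\tr(\Pi_i\hat\varrho)\leq1$ has mean one, so $Q_{\varrho_i}(A_i)=1$. With $E=E(A_1)$ this gives
\begin{equation}
\tr\big[\varrho_1^{\otimes N}(\openone-E)\big]=0=\tr\big[E\varrho_2^{\otimes N}\big].
\end{equation}
For positive semidefinite $X$ and $Y$, $\tr(XY)=0$ implies $XY=0$. Hence
\begin{equation}
\varrho_1^{\otimes N}\varrho_2^{\otimes N}=\varrho_1^{\otimes N}E\,\varrho_2^{\otimes N}=0,
\end{equation}
and taking the trace yields $[\tr(\varrho_1\varrho_2)]^N=0$, as claimed.

\end{document}
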